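\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lam}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\tom}{\tilde{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Short proofs of slow mixing and efficient sampling for the antiferromagnetic Ising model on bipartite expanders}
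\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Geisler, Kang, Sarantis and Wdowinski proved that, on regular bipartite vertex-expanders of bounded codegree and for a wide range of parameters, the Glauber dynamics for the antiferromagnetic Ising model is exponentially slow, although the model has an FPTAS and an efficient sampler. We derive both theorems, for a larger range of parameters, from one inequality. Its proof uses a single random sample of vertices and Jensen's inequality. No container lemma, entropy inequality or cluster expansion is needed.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Background}

Let $G=(V,E)$ be a graph and let $\lam,\beta>0$. The \emph{antiferromagnetic Ising model} on $G$ is the measure $\mu=\mu_{\lam,\beta}$ on subsets of $V$ given by
\[
\tom(S)\coloneqq\lam^{|S|}e^{-\beta|E(S)|},\qquad Z\coloneqq\sum_{S\subseteq V}\tom(S),\qquad \mu(S)\coloneqq\frac{\tom(S)}{Z},
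\]
where $E(S)$ is the set of edges inside $S$. Letting $\beta\to\infty$ gives the \emph{hard-core model}. One step of the \emph{Glauber dynamics} $M(G)$ picks a uniformly random vertex and resamples its state from $\mu$, given the states of the others.

On a bipartite expander, a typical set should lie almost entirely in one side once
\[
\alpha\coloneqq\lam(1-e^{-\beta})
\]
is large enough. This obstructs local Markov chains, which cannot easily change sides. It also suggests an algorithm: choose a side, and then sample the few defects.

\subsubsection{Approximation Algorithms}
For the hard-core model, slow mixing was proved by Galvin and Tetali \cite{GT}, and algorithms were given by Jenssen, Keevash and Perkins \cite{JKP} and by Jenssen, Perkins and Potukuchi \cite{JPP}. Jenssen, Malekshahian and Park \cite{JMP} reached $\lam=\tilde\Omega(d^{-1/2})$ on $d$-regular expanders by refining Sapozhenko's container method \cite{Sap}.

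Geisler, Kang, Sarantis and Wdowinski \cite{GKSW} obtained both kinds of result for the Ising model. For slow mixing, they cover the balanced sets by three types of families, adapt a two-stage container construction, and import entropy-based weight estimates from their earlier paper \cite{GKSW25}. Their algorithm rests on the convergence of a cluster expansion, also proved in \cite{GKSW25}.

More recently, Hadas and Peled \cite{HP} used entropy to prove long-range order for the hard-core model under edge-expansion and local expansion hypotheses, reaching $\lam=\Omega(\log d/d)$ on the hypercube. Narang and Perkins \cite{NP} applied this to algorithms on spectral expanders. These papers do not treat finite $\beta$, but the argument of \cite{HP} is the closest to ours, as we explain below.

\subsection{Main results}

\begin{definition}
For $d\ge2$ and $0<\delta\le1$, let $\cG(n,d,\Delta_2,\delta)$ consist of the $d$-regular bipartite graphs on $n$ vertices, with sides $\cE$ and $\cO$, such that
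\begin{itemize}
\item[(i)] no two vertices have more than $\Delta_2$ common neighbors, and
\item[(ii)] $|N(X)|\ge(1+\delta)|X|$ whenever $X$ lies in one side and $|X|\le 3n/8$.
\end{itemize}
\end{definition}

We work under the conditions
\begin{equation}\label{eq:cond}
\lam\le\lam_0,\qquad \alpha\ge\frac{C_0\log^2d}{d},\qquad \lam\alpha\delta\ge\frac{C_0\log^2d}{d^2}.
\end{equation}

\begin{theorem}\label{thm:slow}
For all $\Delta_2\ge1$ and $\lam_0>0$ there are $C_0,c>0$ such that, if \eqref{eq:cond} holds, then every $G\in\cG(n,d,\Delta_2,\delta)$ satisfies
\[
\tmix(M(G))\ge\exp\left(\frac{c\lam\alpha\delta}{\log d}\cdot n\right).
\]
\end{theorem}

\begin{theorem}\label{thm:alg}
For all $\Delta_2\ge1$ and $\lam_0>0$ there is $C_0>0$ such that the following holds under \eqref{eq:cond}. Given $G\in\cG(n,d,\Delta_2,\delta)$ and $0<\epsilon<1$, in time $(n/\epsilon)^{O(d^5)}$ one can deterministically compute $Z'$ with $(1-\epsilon)Z'\le Z\le(1+\epsilon)Z'$, and one can sample from a distribution within total variation distance $\epsilon$ of $\mu$.
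\end{theorem}

For fixed $d$, this is an FPTAS and a polynomial-time sampling scheme.\footnote{As usual, polynomial means polynomial in $n$ and $1/\epsilon$. The definition of an FPTAS in \cite{GKSW} has $\log(1/\epsilon)$, but the running time stated there is $(n/\epsilon)^{O(d^6\log d)}$. Arithmetic operations count as single steps.}

\begin{remark}
These statements contain the two main theorems of \cite{GKSW}, Theorems 1.3 and 1.4 there. The classes $\cH'(n,d,\Delta_2,\kappa)\subseteq\cH(n,d,\Delta_2,\kappa)$ of that paper, where $0\le\kappa<2$, lie in $\cG(n,d,\Delta_2,\delta)$ with $\delta=c_0d^{-\kappa}$ for a constant $c_0>0$. The hypotheses there are $\lam\le\lam_0$ and
\[
\alpha\ge C_1\,d^{-\min\{1/2,\,1-\kappa/2\}}\log^{3/2}d
\]
with $C_1$ large. They give $\alpha\ge C_1\log^2d/d$ and $\lam\alpha\delta\ge\alpha^2\delta\ge c_0C_1^2\log^3d/d^2$, so \eqref{eq:cond} holds. The mixing time bound there is $\exp(C\alpha^2f(\lam)n/(d^\kappa\log d))$, where $f$ is bounded on $(0,\lam_0]$. It follows from Theorem~\ref{thm:slow} because $\lam\ge\alpha$. We do not need the assumption $n=\Omega(d^6\log d)$, or the stronger expansion of small sets that defines $\cH'$.
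\end{remark}

Both theorems come from Lemma~\ref{lem:key}. To prove it, we reveal which vertices in a random sample of $\cO$ are blocked by the occupied vertices of $\cE$. This information is cheap to record, and it restricts the occupied vertices near the boundary of the blocked set. Weighing these two effects against each other is the \emph{sparse exposure} idea of Hadas and Peled \cite{HP}, and random samples already appear in Sapozhenko's method. Our blocked set comes from the percolation description of the model due to Kronenberg and Spinka \cite{KS}.

Three things make the present proof short. First, the exact identity \eqref{eq:identity} sums over all occupied sets at once, for every $\beta$. Second, we sample at density about $\lam/\log d$, rather than $1/d$ as in \cite{HP}. At this density the identity suffices without Shearer's inequality, and the sample also detects vertex-expansion. Third, the sample is recorded by letting each vertex copy its earliest second neighbor in a random order. Apart from elementary inequalities, the only result we quote is the conductance bound on mixing times.

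\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:slow} contains the whole proof of Theorem~\ref{thm:slow}, including that of Lemma~\ref{lem:key}. Section~\ref{sec:alg} deduces Theorem~\ref{thm:alg} from the same lemma, and Section~\ref{sec:disc} discusses the range of parameters.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and basic facts}
From now on $G\in\cG(n,d,\Delta_2,\delta)$ and \eqref{eq:cond} holds. Logarithms are natural. Write $d_X(v)\coloneqq|N(v)\cap X|$, and let $N_2(v)$ be the set of vertices at distance exactly two from $v$. The codegree bound gives
\begin{equation}\label{eq:N2}
\frac n2\ge|N_2(v)|\ge\frac{d(d-1)}{\Delta_2}\ge\frac{d^2}{2\Delta_2}.
\end{equation}
Put $q\coloneqq e^{-\beta}$ and $p\coloneqq\lam/(1+\lam)$, so that $\log(1+\lam)\ge p$. Set
\[
\xi\coloneqq\frac1{32(1+\lam_0)^2},\qquad
\rho\coloneqq\frac{p}{640\Delta_2\log d},\qquad
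\sigma\coloneqq\rho(1-q),\qquad
\gamma\coloneqq\frac{p\sigma\xi\delta}{16}.
\]
Up to factors bounded in terms of $\lam_0$ and $\Delta_2$, we have $\sigma\asymp\alpha/\log d$ and $\gamma\asymp\lam\alpha\delta/\log d$. Taking $C_0$ large therefore ensures that
\begin{equation}\label{eq:param}
\sigma d\ge20\log d\qquad\text{and}\qquad\gamma d^2\ge320\Delta_2\log d.
\end{equation}
Since $\alpha\le\lam_0$, it also forces $d$, and hence $n$, to be as large as we wish in terms of $\lam_0$ and $\Delta_2$. We use this without further comment.

\subsection{Markov chains and mixing times}
The mixing time $\tmix$ is the first time at which the chain is within total variation distance $1/4$ of $\mu$ from every initial state. For a family $\cS\subseteq2^V$, let $\tom(\cS)$ be its total weight. Suppose that the chain can leave $\cS$ only from states in $\cB\subseteq\cS$. Then the stationary flow between $\cS$ and $\cS^c$ is at most $\mu(\cB)$ in each direction, so the conductance bound $\tmix\ge1/(4\Phi)$ \cite[Theorem 7.4]{LP} gives
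\begin{equation}\label{eq:conductance}
\tmix(M(G))\ge\frac{\min\{\tom(\cS),\tom(\cS^c)\}}{4\,\tom(\cB)}.
\end{equation}

\subsection{Summing out one side}
The sets $S$ with $S\cap\cE=A$ have total weight $(1+\lam)^{n/2}\om(A)$, where
\[
\om(A)\coloneqq\lam^{|A|}\prod_{y\in\cO}\frac{1+\lam q^{d_A(y)}}{1+\lam}.
\]
Given $S\cap\cE=A$, the vertices $y\in\cO$ belong to $S$ independently, with probabilities
\[
\frac{\lam q^{d_A(y)}}{1+\lam q^{d_A(y)}}=p\,(1-u_A(y)),\qquad\text{where}\qquad u_A(y)\coloneqq\frac{1-q^{d_A(y)}}{1+\lam q^{d_A(y)}}.
\]
We think of $u_A(y)$ as the probability that $A$ \emph{blocks} $y$. It increases with $A$, vanishes outside $N(A)$, and satisfies
\begin{equation}\label{eq:u}
q^{d_A(y)}\le1-u_A(y)\le(1+\lam)q^{d_A(y)}.
\end{equation}
We measure the size and the boundary of the blocked region by
\[
\norm A\coloneqq\sum_{y\in\cO}u_A(y)\qquad\text{and}\qquad D(A)\coloneqq\frac1{d^2}\sum_{yxz}u_A(y)(1-u_A(z)).
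\]
The last sum is over ordered paths $yxz$ with distinct ends $y,z\in\cO$. The same notation applies to $A\subseteq\cO$, with the sides exchanged.

\section{Slow mixing of the Glauber dynamics}\label{sec:slow}

\subsection{Half-blocking sets as bottlenecks}
Our bottleneck consists of the sets that block about half of $\cO$. The following lemma bounds their weight.

\begin{lemma}\label{lem:key}
For every $R\subseteq\cE$,
\[
\sum_{\substack{A\subseteq R\\ \norm A\le(1/2-\xi)n}}\om(A)\exp\Bigl(\gamma\norm A+\frac p{16}D(A)\Bigr)\le\exp\bigl(|R|/d^8\bigr).
\]
\end{lemma}

For slow mixing we only need $R=\cE$, and we may discard the term $D(A)\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let
\[
\cS\coloneqq\{S:\norm{S\cap\cE}\le n/4\},\qquad\cB\coloneqq\{S:n/4-d\le\norm{S\cap\cE}\le n/4\}.
\]
One step changes $\norm{S\cap\cE}$ by at most $d$, so the chain can leave $\cS$ only from $\cB$. By Lemma~\ref{lem:key}, \eqref{eq:N2} and \eqref{eq:param},
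\[
\tom(\cB)\le(1+\lam)^{n/2}\exp\bigl(n/d^8-\gamma(n/4-d)\bigr)\le(1+\lam)^{n/2}e^{-\gamma n/5}.
\]
All subsets of $\cO$ lie in $\cS$, so $\tom(\cS)\ge(1+\lam)^{n/2}$. Next, let $A$ contain each vertex of $\cE$ independently with probability $p$. By \eqref{eq:u},
\[
\E\bigl[n/2-\norm A\bigr]\le\frac n2(1+\lam)\Bigl(1-\frac{\alpha}{1+\lam}\Bigr)^d\le\frac n8.
\]
Markov's inequality shows that $A\in\cS^c$ with probability at least $1/2$. Each $A\subseteq\cE$ has probability $\tom(A)(1+\lam)^{-n/2}$, so $\tom(\cS^c)\ge\frac12(1+\lam)^{n/2}$. Now \eqref{eq:conductance} gives
\[
\tmix(M(G))\ge\tfrac18e^{\gamma n/5}\ge e^{\gamma n/6},
\]
as $\gamma n\ge320\log d$. Since $\gamma\asymp\lam\alpha\delta/\log d$, the theorem follows.
\end{proof}

\subsection{Sampling the blocked set -- proof of Lemma~\ref{lem:key}}\label{sec:key}

For $A\subseteq R$, let $\PP_A$ be the law of the random set $F\subseteq N(R)$ that contains each $y$ independently with probability $u_A(y)$. From the definitions,
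\[
\om(A)\,\PP_A(F)\,(1+\lam)^{|F|}=\lam^{|A|}\prod_{y\in F}\bigl(1-q^{d_A(y)}\bigr)\prod_{y\in\cO\setminus F}q^{d_A(y)}.
\]
Fix $U\subseteq\cO$. Summing over all $F$ disjoint from $U$ gives $\lam^{|A|}\prod_{y\in U}q^{d_A(y)}=\prod_{x\in A}\lam q^{d_U(x)}$. Hence
\begin{equation}\label{eq:identity}
\sum_{A\subseteq R}\ \sum_{F:\,F\cap U=\varnothing}\om(A)\,\PP_A(F)\,(1+\lam)^{|F|}=\prod_{x\in R}\bigl(1+\lam q^{d_U(x)}\bigr).
\end{equation}

\medskip\noindent\emph{Step 1: recording a sample.}
Give the vertices $y\in\cO$ independent uniform times $\tau_y\in[0,1]$, which we may assume distinct. Let $T\coloneqq\{y:\tau_y\le\rho\}$, and let $y^*$ be the earliest vertex of $N_2(y)$.

Go through $T$ in order of time, and guess whether each vertex $y$ lies in $F$ before looking. If $y^*$ is earlier than $y$, then $y^*\in T$ has been seen already, and we guess the same answer for $y$ as for $y^*$. Otherwise we guess $y\notin F$. Let $W\subseteq T$ be the set of vertices where the guess is wrong, and define
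\[
\Psi(F,\tau)\coloneqq|F|\log(1+\lam)-\sum_{x\in R}\log\bigl(1+\lam q^{d_{T\setminus F}(x)}\bigr)-10|W|\log d.
\]

Fix $\tau$. The set $U=T\setminus F$ determines $W$. Conversely, as $F\subseteq N(R)$, we can recover $U$ from $W\cap N(R)$ by replaying the guesses. By \eqref{eq:identity}, the pairs $(A,F)$ with a given value of $U$ contribute at most $d^{-10|W|}$ to the left side below. Therefore
\[
\sum_{A\subseteq R}\om(A)\,\E_Ae^{\Psi(F,\tau)}\le\sum_{W'\subseteq N(R)}d^{-10|W'|}\le(1+d^{-10})^{d|R|}\le e^{|R|/d^9}.
\]
Averaging over $\tau$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:jensen}
\sum_{A\subseteq R}\om(A)\exp\bigl(\E_A\E_\tau\Psi\bigr)\le e^{|R|/d^9}.
\end{equation}
It remains to bound the mean of $\Psi$ from below.

\medskip\noindent\emph{Step 2: the mean over $\tau$.}
Fix $F$. For $x\in\cE$ put $f_x\coloneqq d_F(x)/d$, so that $\sum_xf_x=|F|$. Let
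\[
b(F)\coloneqq\sum_{x\in\cE}f_x(1-f_x)\qquad\text{and}\qquad t(F)\coloneqq\sum_{x\in\cE:\,f_x<1}f_x.
\]
Note that $d^2b(F)$ counts the paths $yxz$ with $y\in F$ and $z\notin F$.

The guess at $y$ can be wrong in two ways. In the first, $y\in F$ and $y$ is earlier than all of $N_2(y)$; this has probability at most $1/|N_2(y)|$. In the second, $\tau_y\le\rho$ and exactly one of $y,y^*$ lies in $F$. The vertex $y^*$ is uniform in $N_2(y)$ and independent of $\tau_y$, and at most $2d^2b(F)$ ordered pairs at distance two have exactly one member in $F$. So \eqref{eq:N2} gives $\E_\tau|W|\le2\Delta_2|F|/d^2+4\Delta_2\rho\,b(F)$. By \eqref{eq:param} and the choice of $\rho$,
\begin{equation}\label{eq:cost}
10\log d\cdot\E_\tau|W|\le\gamma|F|+\frac p{16}b(F).
\end{equation}

Now fix $x\in\cE$, and write $f=f_x$ and
\[
s=s_x\coloneqq\E_\tau\,q^{d_{T\setminus F}(x)}=(1-\sigma)^{d(1-f)}\le e^{-\sigma d(1-f)}.
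\]
By concavity, $\E_\tau\log(1+\lam q^{d_{T\setminus F}(x)})\le\log(1+\lam s)$. We claim that
\begin{equation}\label{eq:local}
f\log(1+\lam)-\log(1+\lam s)\ \ge\ pf(1-s)-\lam(1-f)s\ \ge\ \frac p2f(1-s)-\frac{\lam}{d^{10}}.
\end{equation}
The first inequality follows from $\log\frac{1+\lam}{1+\lam s}\ge p(1-s)$ and $\log(1+\lam s)\le\lam s$. If $f\le1/2$, the second holds because $s\le e^{-\sigma d/2}\le d^{-10}$. If $f>1/2$, we use $1/s\ge1+\sigma d(1-f)$ and $\sigma d\ge4(1+\lam)$ to get
\[
\lam(1-f)s\le\frac{\lam(1-s)}{\sigma d}\le\frac p4(1-s)\le\frac p2f(1-s).
\]
This proves \eqref{eq:local}.

We have $1-s\ge1-e^{-(1-f)}\ge(1-f)/2$, and also $1-s\ge\sigma$ whenever $f<1$. Averaging these two bounds and summing over $x$ gives
\begin{equation}\label{eq:gain}
\frac p2\sum_{x\in\cE}f_x(1-s_x)\ge\frac p8b(F)+\frac{p\sigma}4t(F).
\end{equation}
Use \eqref{eq:local} for $x\in R$, and the trivial bound $f_x\log(1+\lam)\ge\frac p2f_x(1-s_x)$ for $x\notin R$. Together with \eqref{eq:cost} and \eqref{eq:gain}, this yields
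\begin{equation}\label{eq:mean}
\E_\tau\Psi\ge\frac{p\sigma}4t(F)-\gamma|F|+\frac p{16}b(F)-\frac{\lam|R|}{d^{10}}.
\end{equation}

\medskip\noindent\emph{Step 3: the mean over $F$.}
Let $L\coloneqq\cO\setminus F$ and $I\coloneqq\{x\in\cE:f_x=1\}=\cE\setminus N(L)$. Then
\[
0\le t(F)=|F|-|I|=|N(L)|-|L|.
\]
If $|F|\le3n/8$, then expansion applies to $I$. As $N(I)\subseteq F$, it gives $|I|\le|F|/(1+\delta)$, and so $t(F)\ge\delta|F|/2$. Otherwise expansion applies to $L$ and gives $t(F)\ge\delta|L|$. In both cases $t(F)\ge\delta|F||L|/n$. Thus, for $\norm A\le(1/2-\xi)n$,
\[
\E_At(F)\ge\frac\delta n\sum_{y\ne z}u_A(y)(1-u_A(z))\ge\frac\delta n\norm A\Bigl(\frac n2-\norm A-1\Bigr)\ge\frac{\xi\delta}2\norm A.
\]
Also $\E_A|F|=\norm A$ and $\E_Ab(F)=D(A)$. Since $p\sigma\xi\delta/8=2\gamma$, it follows from \eqref{eq:mean} that
\[
\E_A\E_\tau\Psi\ge\gamma\norm A+\frac p{16}D(A)-\frac{\lam|R|}{d^{10}}.
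\]
Substituting this in \eqref{eq:jensen} proves the lemma, as $d^{-9}+\lam d^{-10}\le d^{-8}$.\qed

\section{Efficient sampling via polymer models}\label{sec:alg}

\subsection{The polymer model}
We use one polymer model for each side, as in \cite{GKSW,JKP,JPP,KS}, but cut off by $\norm A$. Let $\cD\in\{\cE,\cO\}$. A subset of $\cD$ is \emph{$2$-linked} if it is connected in the graph that joins vertices at distance two. A \emph{polymer} is a nonempty $2$-linked set $A$ with $\norm A\le(1/2-\xi)n$. A subset of $\cD$ is \emph{admissible} if all its $2$-linked components are polymers. Distinct components have disjoint neighborhoods, so $\om$ is multiplicative over components.

Let $\Xi_\cD$ be the sum of $\om(A)$ over admissible $A\subseteq\cD$, and let $\nu_\cD(A)\coloneqq\om(A)/\Xi_\cD$ for such $A$. Define
\[
\hat\om(S)\coloneqq\tom(S)\cdot\bigl|\{\cD\in\{\cE,\cO\}:S\cap\cD\text{ is admissible}\}\bigr|.
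\]
These weights sum to $\hat Z\coloneqq(1+\lam)^{n/2}(\Xi_\cE+\Xi_\cO)$, and the following procedure samples from $\hat\mu\coloneqq\hat\om/\hat Z$.
\begin{enumerate}
\item[(a)] Select $\cD$ with probability $\Xi_\cD/(\Xi_\cE+\Xi_\cO)$.
\item[(b)] Draw $A$ from $\nu_\cD$.
\item[(c)] Add to $A$ each vertex $y$ of the other side independently with probability $p(1-u_A(y))$.
\end{enumerate}

We need three lemmas. The first follows from Lemma~\ref{lem:key} and is used to prove the other two.

\begin{lemma}\label{lem:polymer}
For every vertex $v$, we have $\sum_{A\ni v}\om(A)e^{|A|/d^3}\le d^{-8}$, the sum being over polymers.
\end{lemma}

\begin{lemma}\label{lem:approx}
We have $\sum_S|\hat\om(S)-\tom(S)|\le\epsilon_0Z$, where $\epsilon_0\coloneqq5\exp(-n/(2d^5))$.
\end{lemma}

\begin{lemma}\label{lem:compute}
Let $0<\eta<1$. In time $(n/\eta)^{O(d^3\log d)}$ one can deterministically compute $\Xi_\cD$ to within a factor $e^{\pm\eta}$, and sample from $\nu_\cD$ to within total variation distance $\eta$.
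\end{lemma}

We also use two elementary facts. By the triangle inequality, nonzero nonnegative vectors $w,w'$ satisfy
\begin{equation}\label{eq:tv}
\norm*{\frac{w}{\norm w_1}-\frac{w'}{\norm{w'}_1}}_{TV}\le\frac{\norm{w-w'}_1}{\norm w_1}.
\end{equation}
In a graph of maximum degree $\Delta$, at most $\Delta^{2k}$ connected sets of size $k$ contain a given vertex. Indeed, each is the vertex set of a walk of length $2k-2$ from that vertex, around a spanning tree. This also lets us list them.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $\epsilon\le10\epsilon_0$, then $2^n\le(50/\epsilon)^{2d^5}$, so we can count and sample by listing all subsets of $V$. Otherwise put $\eta\coloneqq\epsilon/10$. Lemma~\ref{lem:approx} and \eqref{eq:tv} give $|\hat Z-Z|\le\eta Z$ and $\norm{\hat\mu-\mu}_{TV}\le\eta$. Lemma~\ref{lem:compute} computes $\hat Z$ to within a factor $e^{\pm\eta}$, which gives the required $Z'$. It also performs step (a) with error at most $e^{2\eta}-1\le3\eta$, and step (b) with error at most $\eta$. Step (c) is exact, so the output is within distance $5\eta<\epsilon$ of $\mu$.
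\end{proof}

\subsection{The weight of polymers -- proof of Lemma~\ref{lem:polymer}}
By symmetry, assume $v\in\cE$. Put $\theta\coloneqq(1-q)/(1+\lam)$. By \eqref{eq:cond}, we have $p\theta d=\alpha d/(1+\lam)^2\ge1280\log d$. Let $A\ni v$ be a polymer. Since $u_A\ge\theta\ge1/d$ on $N(A)$ and $|N(A)|\ge|A|$, \eqref{eq:param} gives
\begin{equation}\label{eq:size}
\frac\gamma2\norm A\ge\frac{|A|}{d^3}.
\end{equation}

Choose a maximal set $K=K(A)\subseteq A$ that contains $v$ and has all pairwise distances greater than $6$. We claim that
\begin{equation}\label{eq:net}
\frac\gamma2\norm A+\frac p{16}D(A)\ge40|K|\log d.
\end{equation}
For $x\in K$, let $Y_x$ be the set of vertices of $\cO$ within distance $3$ of $x$. These sets are disjoint. If $\sum_{z\in Y_x}u_A(z)\ge d^2/(4\Delta_2)$, then $Y_x$ contributes at least $\gamma d^2/(8\Delta_2)\ge40\log d$ to the first term of \eqref{eq:net}. Otherwise, consider $y\in N(x)$. The $d(d-1)$ paths $yx'z$ from $y$ end in $Y_x$, and at most $\Delta_2$ of them end at any one vertex. The sum of $1-u_A(z)$ over these paths is therefore at least $d(d-1)-d^2/4\ge d^2/2$. So the paths starting in $N(x)$ contribute at least $p\theta d/32\ge40\log d$ to the second term. This proves \eqref{eq:net}.

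By maximality, $A$ lies in the set $R$ of vertices of $\cE$ within distance $6$ of $K$, and $|R|\le d^6|K|$. By \eqref{eq:size}, \eqref{eq:net} and Lemma~\ref{lem:key}, each fixed $K$ of size $k$ satisfies
\[
\sum_{A:\,K(A)=K}\om(A)e^{|A|/d^3}\le d^{-40k}e^{k/d^2}.
\]
As $A$ is $2$-linked, $K$ is connected in the graph on $\cE$ that joins vertices at distance at most $14$. This graph has maximum degree at most $d^{14}$, so there are at most $d^{28k}$ choices for $K$. The total is at most $\sum_{k\ge1}(e\,d^{-12})^k\le d^{-8}$.\qed

\subsection{The two phases -- proof of Lemma~\ref{lem:approx}}
Write $A=S\cap\cE$ and $B=S\cap\cO$. The sum in the lemma is the total weight of the sets $S$ for which both or neither of $A,B$ are admissible. By Lemma~\ref{lem:polymer} and multiplicativity,
\[
\sum_{A\subseteq\cE\text{ admissible}}\om(A)e^{|A|/d^3}\le\prod_{A\subseteq\cE\text{ polymer}}\bigl(1+\om(A)e^{|A|/d^3}\bigr)\le e^{n/d^8}.
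\]
Hence the sets $S$ with $A$ admissible and $|A|\ge n/d^2$ have weight at most $(1+\lam)^{n/2}e^{-n/(2d^5)}$, and likewise for $B$.

Every other set with both parts admissible has $|S|\le2n/d^2$. Put $h\coloneqq4(1+\lam_0)$, so that $\lam/h\le p/4$ and $h\lam\xi\le p/8$. As $p\ge\sigma\ge1/d$, these sets have weight at most
\[
h^{2n/d^2}(1+\lam/h)^n\le e^{3pn/8}.
\]

Finally, suppose that neither part is admissible and that $|A|\le|B|$. Then $\norm A>(1/2-\xi)n$, so $\sum_{y\in\cO}q^{d_A(y)}\le\xi n$ by \eqref{eq:u}. Multiply each weight by $h^{|B|-|A|}\ge1$ and sum over all $B$. This bounds the weight of these sets by
\[
\sum_{A\text{ not admissible}}(\lam/h)^{|A|}\prod_{y\in\cO}\bigl(1+h\lam q^{d_A(y)}\bigr)\le\exp\Bigl(\frac{\lam n}{2h}+h\lam\xi n\Bigr)\le e^{pn/4}.
\]
The case $|B|\le|A|$ is symmetric. Since $Z\ge(1+\lam)^{n/2}\ge e^{pn/2}$, each of the five bounds is at most $e^{-n/(2d^5)}Z$.\qed

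\subsection{Counting and sampling polymers -- proof of Lemma~\ref{lem:compute}}
We truncate the standard deletion recursion for polymer models \cite{SS}, in the manner of correlation decay algorithms \cite{Wei}. The sampler is the self-reduction of \cite{HPR}.

For $X\subseteq\cD$, let $\Xi(X)$ be the sum of $\om(A)$ over admissible $A\subseteq X$. For $v\in X$, let
\[
r(X,v)\coloneqq\frac{\Xi(X\setminus\{v\})}{\Xi(X)}\in(0,1].
\]
Let $A^+$ be the set of vertices of $\cD$ within distance two of $A$, so that $|A^+|\le d^2|A|$. Splitting $\Xi(X)$ according to the component containing $v$, if there is one, gives
\begin{equation}\label{eq:rec}
\frac1{r(X,v)}=1+\sum_Aa_A,\qquad a_A\coloneqq\om(A)\frac{\Xi(X\setminus A^+)}{\Xi(X\setminus\{v\})},
\end{equation}
where $A$ runs over polymers with $v\in A\subseteq X$. By deleting vertices one at a time in a fixed order, we write the quotient in $a_A$ as a product of at most $d^2|A|$ ratios $r(X',v')$.

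Define approximations $r_k\in(0,1]$ by $r_0\coloneqq1$ and $1/r_k(X,v)\coloneqq1+\sum_Aa_A^{(k)}$. Here $a_A^{(k)}\coloneqq0$ if $|A|>k$, and otherwise $a_A^{(k)}$ is obtained from $a_A$ by replacing each ratio $r$ in the product with $r_{k-|A|}$. Put $\zeta\coloneqq1/(2d^3)$. We show by induction that $|r_k-r|\le e^{-\zeta k}$, which is clear for $k=0$. All ratios lie in $[0,1]$, so the induction hypothesis gives
\[
|a_A^{(k)}-a_A|\le\om(A)\,d^2|A|\,e^{-\zeta(k-|A|)}
\]
for $|A|\le k$. This also holds for $|A|>k$, since $a_A\le\om(A)$. Using $|A|\le2d^3e^{\zeta|A|}$ and Lemma~\ref{lem:polymer}, we get
\begin{equation}\label{eq:error}
\sum_A|a_A^{(k)}-a_A|\le2d^5e^{-\zeta k}\sum_A\om(A)e^{|A|/d^3}\le e^{-\zeta k}.
\end{equation}
Both $1/x$ and $\log x$ are $1$-Lipschitz on $[1,\infty)$. So \eqref{eq:error} completes the induction, and it also gives $|\log r_k-\log r|\le e^{-\zeta k}$.

Take $k\coloneqq\lceil2d^3\log(n/\eta)\rceil$, so that $e^{-\zeta k}\le\eta/n$. As $1/\Xi_\cD$ is a product of $n/2$ ratios, replacing each $r$ by $r_k$ gives $\Xi_\cD$ to within a factor $e^{\pm\eta}$.

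To sample, start from $X=\cD$ and repeat the following until $X$ is empty. Take the first $v\in X$, and choose a term of $1+\sum_Aa_A$ with probability proportional to its value. If the term is $1$, delete $v$ from $X$. If it is $a_A$, add $A$ to the output and delete $A^+$ from $X$. By \eqref{eq:rec} and induction on $|X|$, the output has law $\nu_\cD$. There are at most $n/2$ rounds. By \eqref{eq:tv} and \eqref{eq:error}, using $a_A^{(k)}$ in place of $a_A$ costs at most $\eta/n$ in total variation per round.

At most $d^{4j}$ polymers of size $j$ contain $v$. So the maximum number $m_k$ of recursive calls needed to evaluate $r_k$ satisfies $m_0=1$ and
\[
m_k\le1+\sum_{j=1}^kd^{4j}\cdot d^2j\cdot m_{k-j},
\]
whence $m_k\le d^{7k}$ by induction. Each call lists its polymers and evaluates their weights in time $d^{O(k)}n^{O(1)}$. The total time is $d^{O(k)}n^{O(1)}=(n/\eta)^{O(d^3\log d)}$.\qed

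\section{Discussion and Open Problems}\label{sec:disc}

Question 5.1 of \cite{GKSW} asks whether slow mixing on $\cH(n,d,\Delta_2,\kappa)$ persists down to $\alpha=\tilde\Omega(1/d)$. For bounded $\lam$, Theorem~\ref{thm:slow} shows that it does when $\kappa=0$, since the last condition in \eqref{eq:cond} then follows from the second. It also does so when $\kappa<1$ or $\kappa=1$, provided that $\lam$ is bounded away from zero. The general case is not settled here.

Expansion enters the proof only in Step 3 of Section~\ref{sec:key}. There it pays for the term of order $|F|\log d/d^2$ in the cost of recording the sample, which comes from vertices that precede all their second neighbors. Copying from farther away would reduce this term if balls grow quickly, which suggests the following question.

\begin{question}
Fix $\kappa>0$. Is there an $r$ such that, for bounded $\lam$, slow mixing holds for $\alpha=\tilde\Omega(1/d)$ on the graphs in $\cG(n,d,\Delta_2,d^{-\kappa})$ whose balls of radius $r$ all have $\Omega(d^r)$ vertices?
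\end{question}

\begin{thebibliography}{99}

\bibitem{GT} D. Galvin and P. Tetali. Slow mixing of Glauber dynamics for the hard-core model on regular bipartite graphs. \emph{Random Structures \& Algorithms} 28, 2006.

\bibitem{GKSW25} A. Geisler, M. Kang, M. Sarantis, and R. Wdowinski. Counting independent sets in percolated graphs via the Ising model. arXiv:2504.08715, 2025.

\bibitem{GKSW} A. Geisler, M. Kang, M. Sarantis, and R. Wdowinski. Sampling from the antiferromagnetic Ising model on bipartite, regular expander graphs. arXiv:2603.02101, 2026.

\bibitem{HP} D. Hadas and R. Peled. On the critical fugacity of the hard-core model on regular bipartite graphs. arXiv:2603.27144, 2026.

\bibitem{HPR} T. Helmuth, W. Perkins, and G. Regts. Algorithmic Pirogov--Sinai theory. \emph{Probability Theory and Related Fields} 176, 2020.

\bibitem{JKP} M. Jenssen, P. Keevash, and W. Perkins. Algorithms for \#BIS-hard problems on expander graphs. \emph{SIAM Journal on Computing} 49, 2020.

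\bibitem{JMP} M. Jenssen, A. Malekshahian, and J. Park. A refined graph container lemma and applications to the hard-core model on bipartite expanders. arXiv:2411.03393, 2024.

\bibitem{JPP} M. Jenssen, W. Perkins, and A. Potukuchi. Approximately counting independent sets in bipartite graphs via graph containers. \emph{Random Structures \& Algorithms} 63, 2023.

\bibitem{KS} G. Kronenberg and Y. Spinka. Independent sets in random subgraphs of the hypercube. Preprint, 2022.

\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.

\bibitem{NP} I. Narang and W. Perkins. The hard-core model on bipartite spectral expanders: counting and sampling at all fugacities. arXiv:2608.03848, 2026.

\bibitem{Sap} A. A. Sapozhenko. On the number of connected subsets with given cardinality of the boundary in bipartite graphs. \emph{Metody Diskretnogo Analiza} 45:42--70, 1987.

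\bibitem{SS} A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{Journal of Statistical Physics} 118, 2005.

\bibitem{Wei} D. Weitz. Counting independent sets up to the tree threshold. In \emph{Proceedings of the 38th Annual ACM Symposium on Theory of Computing}, 2006.

\end{thebibliography}

\end{document}
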